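# A Staircase of Optimal Regret Exponents for High Dimensional Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Barik and Honorio (2021) showed that one explore-then-commit algorithm has regret of order $T^{2/3}$ in many structured bandit problems, given normalized contexts and a restricted eigenvalue condition with constant $\alpha$. We determine how far this exponent can be improved, and find that the answer depends on the value of $\alpha$. When the structure is described by an arbitrary norm and $1/(D+1)<\alpha<1/D$, the optimal dimension-free regret is $T^{(2D+2)/(3D+5)}$ up to logarithmic factors. The exponents are $1/2,\ 6/11,\ 4/7,\ 10/17,\dots$, so $2/3$ is never optimal, but no smaller exponent works for every $\alpha$. For the decomposable norms of the original framework, we locate the exponent within one step of this staircase, so it equals $\frac23-\frac49\alpha+\mathcal O(\alpha^2)$. Under the same assumptions, the LASSO bandit has optimal regret $\sqrt{T/\alpha}$, while the low-rank matrix bandit has a genuine $T^{2/3}$ phase.

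## 1 Introduction

Contextual bandits are used in recommendation, advertising and treatment assignment, where an arm often has far more features than can be learned one at a time. The usual remedy is to assume that the unknown parameter has a structure, such as sparsity or low rank, that is promoted by a norm.

In the LASSO bandit, Hao, Lattimore and Wang (2020) showed that a regret of order $T^{2/3}$ is unavoidable when the dimension is large and the informative arms are costly. Jang, Zhang and Jun (2022) sharpened the dependence on the sparsity. Both works bound the contexts in the $l_\infty$ norm. Jun et al. (2019) and Jang, Zhang and Jun (2024) studied low-rank matrices. For general norms, Johnson, Sivakumar and Banerjee (2016) obtained $\sqrt T$ regret at the price of the square root of the ambient dimension. The reduction of Foster and Rakhlin (2020) pays instead for the square root of the number of arms.

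Li, Barik and Honorio (2021) treated all decomposable norms at once with their Explore-the-Structure-Then-Commit (ESTC) algorithm. In each of their applications the contexts have Euclidean norm at most one, and a restricted eigenvalue (RE) condition holds on a cone attached to the true parameter. They obtain regret of order $T^{2/3}$, and cite the lower bound of Hao et al. as evidence that this is optimal. That lower bound uses a different normalization, so it leaves a question open: what is the best exponent of $T$ that their assumptions guarantee, uniformly over the dimension, the number of arms and the norm?

The answer involves the sequence
$$\gamma_D:=\frac{2D+2}{3D+5}=\frac23-\frac{4}{9D+15},\qquad D=1,2,\dots$$
Our analysis draws on the approximation of convex bodies by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975). Exponents between $1/2$ and $2/3$ are known in kernel bandits, where a spectral decay is assumed, and in the partial monitoring games of Lattimore (2022). We know of no earlier result in which a restricted eigenvalue constant determines the exponent.

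Our contributions, summarized in Table 1, are the following.

- We give an algorithm with regret $\widetilde{\mathcal O}(T^{\gamma_D})$ whenever $\alpha>1/(D+1)$. The bound does not depend on the dimension, the number of arms or the norm. The algorithm solves polynomially many convex programs.
- We prove a matching lower bound $\Omega(T^{\gamma_D})$ for $\alpha<1/D$. For decomposable norms, the same construction gives $\Omega(T^{\gamma_{D-1}})$.
- We revisit the applications of Li et al. Their sparse problems have no $T^{2/3}$ phase at all. Their low-rank problem has one, and its regret grows polynomially with the dimension even when the RE constant has the largest possible order.

**Table 1.** In the first block, $1/(D+1)<\alpha<1/D$ is fixed and $D\ge2$. The dimension is $p$, the sparsity is $s$ and the rank is $r$. In the other two blocks, logarithms of the number of arms are hidden.

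| Problem | Regret | Assumptions |
|---|---|---|
| *General norms* | | |
| Johnson et al. (2016) | $\sqrt{pT}$ times structural factors | fixed convex arm set |
| Li et al. (2021) | $T^{2/3}$ times structural factors | 1 and 2 |
| **This paper** | $\Omega(T^{\gamma_{D-1}})$ and $\widetilde{\mathcal O}(T^{\gamma_D})$ | 1 and 2 |
| **This paper** | $\widetilde\Theta(T^{\gamma_D})$ | 1 and 3 |
| *LASSO* | | |
| Li et al. (2021) | $\widetilde{\mathcal O}(\alpha^{-2/3}s^{1/3}T^{2/3})$ | 1 and 2 |
| **This paper** | $\widetilde\Theta(\min\{T,\sqrt{T/\alpha}\})$ | 1 and 2 |
| *Low-rank* | | |
| Li et al. (2021) | $\widetilde{\mathcal O}(\alpha^{-2/3}r^{1/3}T^{2/3})$ | 1 and 2 |
| **This paper** | $\widetilde{\mathcal O}(\sqrt T/(r\alpha))$ | 1 and 2 |
| **This paper** | $\Omega(\min\{T,\alpha^{-1/3}T^{2/3},\sqrt T/\alpha\})$ for $r=2$ | 1 and 2 |

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm on matrices. The orthogonal projection onto a subspace $W$ is $P_W$, and $\Delta_W=P_W\Delta$. The letters $c,C$ denote positive absolute constants. Throughout, $T\ge2$ and $0<\alpha\le1$.

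**Multiarmed Contextual Bandits.** In round $t$ the agent sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^p$. These are i.i.d. over $t$, have an unknown law, and may be dependent across arms. The agent picks $a_t$ and observes $y_t=\langle x_{t,a_t},\theta^*\rangle+\epsilon_t$. The noise is i.i.d., centered, 1-sub-Gaussian and independent of the contexts. We define
$$\mathrm{Regret}(T)=\sum_{t=1}^T\max_a\langle x_{t,a}-x_{t,a_t},\theta^*\rangle,\qquad \Sigma=\frac1K\sum_{a=1}^K\mathbb E[x_{t,a}x_{t,a}^T].$$

**Assumption 1.** All contexts satisfy $\|x_{t,a}\|\le1$, and $\|\theta^*\|\le1$.

**High Dimensional Statistics.** The structure is described by a known norm $R$ on $\mathbb R^p$.

**Definition 1** (Negahban et al., 2012). The norm $R$ is decomposable for subspaces $\mathcal M\subseteq\overline{\mathcal M}$ if $R(\theta+v)=R(\theta)+R(v)$ for all $\theta\in\mathcal M$ and $v\in\overline{\mathcal M}^\perp$. The associated cone and compatibility constant are
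$$\mathbb C=\{\Delta: R(\Delta_{\overline{\mathcal M}^\perp})\le3R(\Delta_{\overline{\mathcal M}})\},\qquad \phi=\sup_{u\in\overline{\mathcal M}\setminus\{0\}}R(u)/\|u\|.$$

**Assumption 2 (RE condition, decomposable norms).** The norm $R$ is decomposable for an unknown pair of subspaces with $\theta^*\in\mathcal M$, and $\Delta^T\Sigma\Delta\ge\alpha\|\Delta\|^2$ for all $\Delta\in\mathbb C$.

Assumptions 1 and 2 are the setting of Section 4 of Li et al., who write $\alpha_0$ for $\alpha$. For an arbitrary norm, the standard counterpart uses the descent directions at $\theta^*$ (Chandrasekaran et al., 2012).

**Assumption 3 (RE condition, arbitrary norms).** $\Delta^T\Sigma\Delta\ge\alpha\|\Delta\|^2$ whenever $R(\theta^*+\Delta)\le R(\theta^*)$.

Assumption 2 implies Assumption 3, because decomposability gives
$$R(\theta^*+\Delta)\ge R(\theta^*)+R(\Delta_{\overline{\mathcal M}^\perp})-R(\Delta_{\overline{\mathcal M}}).$$

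**Definition 2.** The dimension-free minimax regret for decomposable norms is
$$\mathfrak R_{\rm dec}(T,\alpha)=\sup_{p,K,R}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\mathbb E[\mathrm{Regret}(T)],$$
where the instances satisfy Assumptions 1 and 2. We define $\mathfrak R_{\rm all}(T,\alpha)$ in the same way with Assumptions 1 and 3. Thus $\mathfrak R_{\rm dec}\le\mathfrak R_{\rm all}$.

## 3 Main results

Since $\operatorname{trace}\Sigma\le1$, at most $D$ eigenvalues of $\Sigma$ exceed $1/(D+1)$. If $\alpha>1/(D+1)$, the RE condition allows $\theta^*$ to be recovered from these $D$ coordinates by minimizing $R$. The recovery map is nonlinear, so its image can span a space of arbitrarily large dimension. We first show that convexity limits how many of those dimensions matter.

### 3.1 Counting inequality

**Definition 3.** Fix a tolerance $\delta>0$, points $z_i$ and weights $R_i>0$. An index $i$ is *covered* by a set of indices $I$ if there are real numbers $(\lambda_j)_{j\in I}$ with
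$$\sum_{j\in I}|\lambda_j|R_j\le R_i\qquad\text{and}\qquad\Big\|z_i-\sum_{j\in I}\lambda_jz_j\Big\|\le\delta .$$

**Lemma 3.1 (Counting Inequality).** *Let $z_1,\dots,z_m\in\mathbb R^D$ lie within distance $\rho$ of a point $z_0$, and let the weights be arbitrary. If no index is covered by the others, then*
$$m\le 8D^2\log_2(6D\Gamma)\,\big(1+6\sqrt{\rho/\delta}\big)^{D-1},\qquad \Gamma=\max\{1,(\|z_0\|+\rho)/\delta\}.$$

**Remark 3.1.** The proof is in Appendix A.1. For equal weights, the order $(\rho/\delta)^{(D-1)/2}$ is that of Bronshtein and Ivanov (1975), whose argument we use as one step. The new point is that arbitrary weights cost only a logarithm. This frees our regret bound from any dependence on $R$.

### 3.2 The general algorithm

Fix an integer $D\ge1$ with $\kappa:=\alpha-1/(D+1)>0$, and set
$$N=T^{1/(3D+5)},\qquad T_0=\lceil N^{2D+2}\rceil,\qquad \ell=\log(2DT),\qquad L=\sqrt{2/\kappa},$$
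$$\rho=2D\sqrt{\ell/T_0},\qquad \delta=36D^2\rho/N^2,\qquad \varepsilon=3L\delta .$$

**Algorithm 1 (Explore-Then-Span).**

1. **Explore.** For $T_0$ rounds, choose an arm uniformly at random and call its context $x_t$. Let $\hat\Sigma=T_0^{-1}\sum_t x_tx_t^T$. Let $q_k$ be its orthonormal eigenvectors with eigenvalues $\mu_k>1/(D+1)$. Let $E$ be their span, so $\dim E\le D$, and let $P=P_E$. Compute
$$\hat z=\sum_k\Big(\frac1{T_0\mu_k}\sum_{t\le T_0}\langle q_k,x_t\rangle y_t\Big)q_k .$$

2. **Lift.** Divide the cube $\mathcal Q=\{z\in E:|\langle q_k,z-\hat z\rangle|\le\rho/\sqrt D\text{ for all }k\}$ into equal closed cells, $\lfloor N^2\rfloor$ along each axis. For each cell $j$, compute
$$\theta_j\in\operatorname{argmin}\{R(\theta):P\theta\in\text{cell }j\},\qquad z_j=P\theta_j,\qquad R_j=R(\theta_j).$$

3. **Prune.** Start with $J=\{j:\|\theta_j\|\le1+\varepsilon\}$ and $I=\emptyset$. Write $W_I=\operatorname{span}\{\theta_i:i\in I\}$. Repeatedly use the first applicable rule below, until none applies.
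   - (a) If some $i\in I$ has $\operatorname{dist}(\theta_i,W_{I\setminus\{i\}})\le\varepsilon$, remove $i$ from $I$.
   - (b) If some $i\in I$ is covered by $I\setminus\{i\}$, delete $i$ from $J$ and reset $I=\emptyset$.
   - (c) If some $j\in J$ has $\operatorname{dist}(\theta_j,W_I)>2\varepsilon$, add $j$ to $I$.

4. **Refine.** In each remaining round, form a shortlist containing one maximizer of $\langle x_{t,a},\theta_j\rangle$ for each $j\in J$. Choose from it by the procedure of Lemma 3.2 below, with $W=W_I$ and $\nu=\min\{1,3\varepsilon\}$. If $J$ is empty, play arbitrarily.

**Remark 3.2.** There are at most $N^{2D}\le T^{2/3}$ cells. Step 3 stops after $\mathcal O(T^{4/3}\log T)$ rule applications (Appendix A.3), and testing whether an index is covered is a convex problem. The number of convex programs is therefore bounded by a fixed polynomial in $T$, for every $D$.

### 3.3 Regret analysis

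Step 4 is SupLinUCB (Auer, 2002; Chu et al., 2011) with the two-level ridge penalty of Jun et al. (2019), who also introduced the scheme of estimating a subspace and then refining. Appendix A.2 describes the procedure and proves the form we need.

**Lemma 3.2.** *Let $W$ be a known subspace of dimension $m$, and let $\nu\in(0,1]$ be known. Suppose $\|\theta^*\|\le1$ and $\operatorname{dist}(\theta^*,W)\le\nu$. Consider at most $T$ rounds whose arm sets do not depend on the noise or the actions, each containing at most $M$ vectors of norm at most one. There is a procedure whose expected regret against the best arms of these sets is at most*
$$C\,(1+\sqrt{mT}+\nu T)\log^{3/2}(2MT).$$

**Theorem 3.1 (Upper Bound).** *Under Assumptions 1 and 3, with $\kappa=\alpha-1/(D+1)>0$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le C D^3\kappa^{-2}\,T^{\gamma_D}\log^2(2DT).$$

**Proof Sketch.** Exploration locates $P\theta^*$ to within $\rho\approx T_0^{-1/2}$. By Lemma 3.1, pruning returns a subspace of dimension about $N^{D-1}$. The RE condition places $\theta^*$ within about $\rho/N^2$ of this subspace. Lemma 3.2 then gives regret of order
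$$T_0+\sqrt{TN^{D-1}}+\frac{T}{N^2\sqrt{T_0}},$$
and each of the three terms has order $T^{\gamma_D}$. The full proof is in Appendix A.3. $\square$

### 3.4 Optimality

**Theorem 3.2 (Lower Bound).** *For every $T$ and $\alpha$ we have $\mathfrak R_{\rm dec}(T,\alpha)\ge\sqrt T/4$. If $D\ge2$ and $\zeta:=1-\alpha D>0$, then*
$$\mathfrak R_{\rm all}(T,\alpha)\ge c\sqrt\zeta\,D^{-2}\,T^{\gamma_D},\qquad \mathfrak R_{\rm dec}(T,\alpha)\ge c\sqrt\zeta\,D^{-2}\,T^{\gamma_{D-1}}.$$

The construction is in Section 5 and the proof is in Appendix B.

**Corollary 3.1 (The Staircase).** *For fixed $\alpha\in(\frac1{D+1},\frac1D)$,*
$$\mathfrak R_{\rm all}(T,\alpha)=\widetilde\Theta\big(T^{\frac{2D+2}{3D+5}}\big).$$
*Moreover, for all $\alpha<1/4$ and all $T$,*
$$c\,\alpha^{5/2}\,T^{\frac23-\frac49\alpha-\alpha^2}\le\mathfrak R_{\rm dec}(T,\alpha)\le\mathfrak R_{\rm all}(T,\alpha)\le C\alpha^{-7}\,T^{\frac23-\frac49\alpha+2\alpha^2}\log^2(T/\alpha).$$

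**Proof.** The first claim combines the two theorems. For the upper bound in the second, take $D=\lceil1/\alpha\rceil$. Then $\kappa\ge\alpha^2/2$ and $4/(9D+15)\ge4\alpha/(9+24\alpha)\ge\frac49\alpha-2\alpha^2$. For the lower bound, take $D=\lceil1/\alpha\rceil-2$. Then $\zeta>\alpha$ and $4/(9D+6)\le4\alpha/(9-12\alpha)\le\frac49\alpha+\alpha^2$. $\square$

**Remark 3.3.** The constants are polynomial in $\alpha$, so $\alpha$ may vary with $T$. At $\alpha=1/\log T$, for instance, the minimax regret of the decomposable framework is $T^{2/3}$ up to logarithmic factors.

**Remark 3.4.** For decomposable norms we do not determine where in $[\gamma_{D-1},\gamma_D]$ the exponent lies. We also do not determine the exponent at the jump points $\alpha=1/D$, $D\ge2$.

## 4 Applications on existing problems

Here $\mathcal M$ and $\overline{\mathcal M}$ are the usual subspaces, as in Examples 1–3 of Li et al. Since $\overline{\mathcal M}\subseteq\mathbb C$, taking the trace of $\Sigma$ over $\overline{\mathcal M}$ gives
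$$\dim\overline{\mathcal M}\le1/\alpha. \tag{1}$$
The proofs for this section are in Appendix C.

### 4.1 LASSO and group-sparse bandits

In these problems $\overline{\mathcal M}$ is spanned by coordinate vectors. Each of these coordinates has second moment at least $\alpha$, so the contexts alone reveal a short list that contains them.

**Corollary 4.1.** *Under Assumptions 1 and 2, the LASSO bandit and the group-sparse matrix bandit admit expected regret at most $C\sqrt{T/\alpha}\,\log^{3/2}(2KT)$. For $\alpha\le1/8$, there is a family of 1-sparse instances with $K\le1/\alpha$ on which every algorithm has worst-case expected regret at least $c\min\{T,\sqrt{T/\alpha}\}$.*

**Remark 4.1.** The lower bound of Hao et al. therefore does not carry over to the Euclidean normalization, contrary to the optimality claim in Remark 4.2 of Li et al. Applying Corollary 4.1 to each of the $d_2$ agents in their multi-agent LASSO bandit gives regret $\widetilde{\mathcal O}(d_2\sqrt{T/\alpha})$.

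### 4.2 Low-rank matrix bandit

For a $d_1\times d_2$ parameter of rank $r$, we have $\dim\overline{\mathcal M}=r(d_1+d_2-r)$. Hence (1) forces $\alpha\le1/(r\max\{d_1,d_2\})$.

**Corollary 4.2.** *Under Assumptions 1 and 2, the rank-$r$ matrix bandit admits expected regret at most $C(r\alpha)^{-1}\sqrt T\log^{3/2}(2KT)$. Conversely, for every $d\ge5$ there is a family of $d\times d$ instances of rank two, with $\alpha=1/(1600d)$ and $K=\mathcal O(d^2)$, on which every algorithm has worst-case expected regret at least*
$$c\min\{T,\ d^{1/3}T^{2/3},\ d\sqrt T\}.$$

**Remark 4.2.** On this family the two bounds match up to logarithms for $T\ge d^4$, and the lower bound has order $d^{1/3}T^{2/3}$ for $d\le T\le d^4$. The low-rank bound of Li et al. appears logarithmic in the dimension only because the factor $\alpha^{-2/3}$ is treated as a constant. Jang, Zhang and Jun (2024) give a related lower bound in terms of the smallest eigenvalue of the whole Gram matrix. Under Assumption 1 that eigenvalue is at most $d^{-2}$, whereas our instances have an RE constant of order $1/d$.

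## 5 Application on a new problem: the paraboloid dictionary bandit

We now describe the problem behind Theorem 3.2. The parameter is a single atom of a known dictionary. Each atom has a *visible* part on a small paraboloid, and a small *hidden* part in a coordinate of its own. As in Hao et al. (2020), the arms that observe the visible part are costly. The new feature is that the curvature of the paraboloid enforces the RE condition while the visible dimension stays bounded.

Let $k\ge1$. We use $D=k+1$ for arbitrary norms and $D=k+2$ for decomposable norms. In this section and Appendix B, redefine
$$N=T^{1/(3k+8)},\quad n=\lceil8N\rceil,\quad \rho=\frac{N^{-(k+2)}}{8\sqrt D},\quad \eta=\frac{\sqrt\zeta}{32\sqrt D},\quad \mu=\frac{\eta\rho}{2kn^2}.$$
Let $G=\frac1{n\sqrt k}\{1,\dots,n\}^k$. For $g\in G$, put
$$z_g=\big(\tfrac12-\rho\|g\|^2,\ \rho g\big)\in\mathbb R^{k+1}.$$
Let $R_0$ be the norm on $\mathbb R^{k+1}\times\mathbb R^G$ whose unit ball is the symmetric convex hull of the atoms
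$$(z_g,\mu e_g),\qquad(0,\eta e_g),\qquad(e_i/6,0),\qquad g\in G,\quad 1\le i\le k+1.$$

**Lemma 5.1.** *For all $g\in G$, $a\in\mathbb R$ and $y\in\mathbb R^G$,*
$$R_0\big(a(z_g,\mu e_g)+(0,y)\big)=|a|+\|y\|_1/\eta .$$

**Arbitrary norms.** Take $R=R_0$ and $\theta_g=(z_g,\mu e_g)$. The reference point is $\theta_0=(e_1/2,0)$.

**Decomposable norms.** Definition 1 needs $\theta_g$ to be orthogonal to the directions in which the norm splits, and this costs one more visible coordinate. Write $z^{(1)}$ for the first coordinate of $z$. On $\mathbb R^{k+1}\times\mathbb R\times\mathbb R^G$, take
$$R(z,\tau,y)=R_0(z,y)+|\tau-z^{(1)}|,\qquad\theta_g=(z_g,z_g^{(1)},\mu e_g),\qquad\theta_0=(e_1/2,1/2,0),$$
$$\mathcal M_g=\operatorname{span}\{\theta_g\},\qquad\overline{\mathcal M}_g=\mathcal M_g+\big(\mathbb R^{k+1}\times\{0\}\times\{0\}\big).$$

**Arms.** In both cases the first $D$ coordinates are visible and those of $\mathbb R^G$ are hidden. The arm set is the same in every round. The *cheap* arms are the hidden unit vectors $e_g$. Let $b_1=\theta_0/\|\theta_0\|,b_2,\dots,b_D$ be an orthonormal basis of the visible space. The *costly* arms are the vectors
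$$(-b_1\pm b_2\pm\dots\pm b_D)/\sqrt D.$$
They are repeated equally often, so that they make up at least a fraction $1-\zeta/2$ of all arms.

**Lemma 5.2.** *With $\theta^*=\theta_g$ for any $g\in G$, the first construction satisfies Assumptions 1 and 3. The second satisfies Assumptions 1 and 2, with $\phi\le7\sqrt D$.*

**Remark 5.1.** The agent can spend about $\rho^{-2}$ costly pulls to locate $g$, or search among $n^k$ cheap arms with gap $\mu$. Both options cost order $N^{2k+4}=T^{\gamma_{k+1}}$.

**Remark 5.2.** The decomposable instance is favorable by the measures that enter the ESTC bound. Its compatibility constant is at most $7\sqrt D$. Its unit ball is generated by $2n^k+D$ atoms of length at most one, so the regularization parameter can be taken of order $\sqrt{(D+\log T)/T_0}$.

## References

- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
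- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *JCSS* 74.
- Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Chandrasekaran, V., Recht, B., Parrilo, P. and Willsky, A. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* 12.
- Chu, W., Li, L., Reyzin, L. and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Hao, B., Lattimore, T. and Wang, M. (2020). High-dimensional sparse linear bandits. arXiv:2011.04020.
- Jang, K., Zhang, C. and Jun, K.-S. (2022). PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. arXiv:2210.15345.
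- Jang, K., Zhang, C. and Jun, K.-S. (2024). Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*.
- Johnson, N., Sivakumar, V. and Banerjee, A. (2016). Structured stochastic linear bandits. arXiv:1606.05693.
- Jun, K.-S., Willett, R., Wright, S. and Nowak, R. (2019). Bilinear bandits with low-rank structure. *ICML*.
- Lattimore, T. (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.
- Li, W., Barik, A. and Honorio, J. (2021). A simple unified framework for high dimensional bandit problems. arXiv:2102.09626.
- Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.

---

# Supplementary Materials

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 3.1

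We may assume $m\ge2$. The point $z_i$ is at distance more than $\delta$ from the symmetric convex hull of $\{(R_i/R_j)z_j:j\ne i\}$. By separation, there is a unit vector $u_i$ with
$$a_i:=\langle u_i,z_i\rangle\ \ge\ \delta+\frac{R_i}{R_j}|\langle u_i,z_j\rangle|\qquad\text{for all }j\ne i. \tag{2}$$
In particular $\delta\le a_i\le\Gamma\delta$. We also have $|\langle u_i,z_0\rangle-a_i|\le\rho$ and $|\langle u_i,z_j\rangle-a_i|\le2\rho$.

Call a set of indices a *class* if there are $b\ge4\rho$ and $r>0$ such that each member satisfies
$$a_i\le2b\qquad\text{and}\qquad t_i:=r/R_i\in[1-2\rho/b,\,1].$$
We bound the size of a class, and then cover all indices by few classes.

**Step 1: a class has at most $2D(1+6\sqrt{\rho/\delta})^{D-1}$ members.** Assume it has at least two. Put $v_i=t_iz_i-z_0$. Since $t_i\ge1/2$, inequality (2) gives, for distinct members,
$$\langle u_i,v_i-v_j\rangle=t_i\Big(a_i-\frac{R_i}{R_j}\langle u_i,z_j\rangle\Big)\ge\frac\delta2 .$$
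Let $A=(\mathrm{Id}+z_0z_0^T/b^2)^{1/2}$. Then $A\succeq\mathrm{Id}$ and $\|A^{-1}z_0\|\le b$. Hence
$$\|A^{-1}v_i\|\le t_i\rho+(1-t_i)b\le3\rho,\qquad\|Au_i\|^2\le1+(2b+\rho)^2/b^2\le9 .$$
So the points $v_i'=A^{-1}v_i/(3\rho)$ lie in the unit ball, and the unit vectors $u_i'=Au_i/\|Au_i\|$ satisfy
$$\langle u_i',v_i'-v_j'\rangle\ge\delta/(18\rho).$$

Choose $s_i\ge1$ so that $w_i=v_i'+s_iu_i'$ has length 2. Using $\|x+x'\|^2\ge4\langle x,x'\rangle$, we get
$$\|w_i-w_j\|^2\ge4\langle v_i'-v_j',\,s_iu_i'-s_ju_j'\rangle\ge\frac{4\delta}{9\rho}.$$
Put $\sigma=\frac13\sqrt{\delta/\rho}$. The last inequality shows that $\sigma\le2$ and that the open balls of radius $\sigma$ around the $w_i$ are disjoint. These balls lie in the shell between radii $2-\sigma$ and $2+\sigma$. Comparing volumes, their number is at most
$$\frac{(2+\sigma)^D-(2-\sigma)^D}{\sigma^D}\le2D(1+2/\sigma)^{D-1}.$$

**Step 2: indices with $a_i\ge4\rho$.** Split them into at most $1+\log_2\Gamma$ groups, each with $a_i\in[b,2b]$ for some $b\ge4\rho$. In a group, let $j$ have the smallest weight, and set $r=R_j$. For any other member $i$, inequality (2) gives $a_i\ge(R_i/r)(a_i-2\rho)$. Thus $1\ge t_i\ge1-2\rho/b$, so the group is a class.

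**Step 3: indices with $a_i<4\rho$.** If there are any, then $\delta<4\rho$, so $F:=(6D\rho/\delta)^2>2$. We claim that there is no chain of $D+1$ such indices in which each weight exceeds $F$ times the previous one.

Given such a chain, form the $(D+1)\times(D+1)$ matrix
$$H_{ij}=\sqrt{R_i/R_j}\,\langle u_i,z_j\rangle.$$
It has rank at most $D$, and its diagonal entries are at least $\delta$. If $R_i<R_j$, then $|H_{ij}|<6\rho/\sqrt F=\delta/D$. If $R_i>R_j$, then (2) gives $|H_{ij}|\le a_i\sqrt{R_j/R_i}<\delta/D$. So $H$ is strictly diagonally dominant and hence invertible, a contradiction.

Proceeding greedily from the smallest weight, we can therefore cover these weights by $D$ intervals of the form $[r,Fr]$. These split into at most $D\lceil\log_2F\rceil$ intervals of the form $[r,2r]$, each of which defines a class with $b=4\rho$.

Since $\rho/\delta\le\Gamma$, Steps 2 and 3 use at most $4D\log_2(6D\Gamma)$ classes in total. Step 1 completes the proof. $\square$

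### A.2 Proof of Lemma 3.2

**The procedure.** Let $\Lambda=P_W+\nu^{-2}P_{W^\perp}$. Then $\Lambda\succeq\mathrm{Id}$ and $\theta^{*T}\Lambda\theta^*\le2$. Put $H=\lceil\log_2T\rceil$ and $\beta=\sqrt2+\sqrt{2\log(2MHT^2)}$.

Each level $h=1,\dots,H$ stores its own observations, and from them computes
$$V_h=\Lambda+\sum xx^T,\qquad\hat\theta_h=V_h^{-1}\sum xy,\qquad w_h(x)=\beta\sqrt{x^TV_h^{-1}x}.$$
In each round, start at level 1 with all available arms. At level $h$:

- If some surviving arm has $w_h(x)>2^{-h}$, play the first such arm and store the observation at level $h$.
- Otherwise, keep the arms whose value $\langle x,\hat\theta_h\rangle$ is within $2^{1-h}$ of the largest, and move to the next level.

If all levels are passed, play any surviving arm and store nothing.

**Confidence bounds.** Condition on the arm sets. Since the noise is i.i.d., we may give each level its own independent noise sequence. The arms that reach level $h$ are determined by the data at lower levels. The decision to store at level $h$ uses, in addition, only $V_h$. By induction, the contexts stored at level $h$ are determined by the noise of the lower levels, so they are independent of the noise of level $h$. Now
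$$\langle x,\hat\theta_h-\theta^*\rangle=x^TV_h^{-1}\sum_ix_i\epsilon_i-x^TV_h^{-1}\Lambda\theta^* .$$
Given the lower levels, the first term is sub-Gaussian with variance proxy at most $x^TV_h^{-1}x$. The second is at most $\sqrt{2x^TV_h^{-1}x}$ in absolute value. By a union bound, with probability at least $1-1/T$ the error is at most $w_h(x)$ for all rounds, levels and available arms.

**Regret.** On this event the best arm is never discarded, and an arm that passes level $h$ has gap at most $4\cdot2^{-h}$. An arm stored at level $h$ therefore has gap at most $8\cdot2^{-h}\le8w_h(x)$. For $h=1$ this holds because all gaps are at most 2. The rounds that store nothing cost at most 4 in total.

Fix a level, and let $S=\Lambda^{-1/2}(\sum xx^T)\Lambda^{-1/2}$, summed over all contexts it stores. The matrix determinant lemma and the inequality $u\le2\log(1+u)$ on $[0,1]$ give
$$\sum_{\text{stored }x}x^TV_h^{-1}x\le2\log\det(\mathrm{Id}+S)\le2\big(m\log(1+T)+\nu^2T\big),$$
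where $V_h$ is taken just before $x$ is stored. The last step is Fischer's inequality: the block of $S$ on $W$ has eigenvalues at most $T$, and the block on $W^\perp$ has trace at most $\nu^2T$.

By the Cauchy–Schwarz inequality, the expected regret is at most
$$6+8\beta\sqrt{2TH\big(m\log(1+T)+\nu^2T\big)}.\qquad\square$$

### A.3 Proof of Theorem 3.1

**Pruning terminates.** We use a volume potential, as Awerbuch and Kleinberg (2008) do for barycentric spanners. Let $\Phi(I)$ be $\varepsilon^{-|I|}$ times the volume of the parallelepiped spanned by $\{\theta_i:i\in I\}$, with $\Phi(\emptyset)=1$.

Rule (a) does not decrease $\Phi$, and rule (c) at least doubles it. Hadamard's inequality gives $\Phi\le(1+1/\varepsilon)^{|J|}$. Between two resets there are thus at most $|J|\log_2(1+1/\varepsilon)$ uses of (c), and no more uses of (a) than of (c). Rule (b) is used at most once for each cell. Since there are at most $T^{2/3}$ cells and $1/\varepsilon\le1/\delta\le T$, this proves the count in Remark 3.2.

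**Two high probability events.** Define
$$\mathcal A=\{P\theta^*\in\mathcal Q\},\qquad\mathcal E=\{\|\hat\Sigma-\Sigma\|\le\kappa/2\}.$$
Because $q_k$ is an eigenvector of $\hat\Sigma$,
$$\langle q_k,\hat z-\theta^*\rangle=\frac1{T_0\mu_k}\sum_{t\le T_0}\langle q_k,x_t\rangle\epsilon_t .$$
Given the explored contexts, this is sub-Gaussian with variance proxy $1/(T_0\mu_k)\le2D/T_0$. Hence $\mathbb P(\mathcal A^c)\le2De^{-\ell}=1/T$.

The matrices $x_tx_t^T$ are i.i.d. with mean $\Sigma$ and Frobenius norm at most one. So $\mathbb E\|\hat\Sigma-\Sigma\|^2\le1/T_0$, and Markov's inequality gives $\mathbb P(\mathcal E^c)\le4/(\kappa^2T_0)$.

**One candidate is accurate and is never deleted.** Assume that $\mathcal A$ and $\mathcal E$ hold. We have $\hat\Sigma\preceq P+\mathrm{Id}/(D+1)$. So every $\Delta$ as in Assumption 3 satisfies
$$\|P\Delta\|^2\ge\Big(\alpha-\frac\kappa2-\frac1{D+1}\Big)\|\Delta\|^2=\frac\kappa2\|\Delta\|^2.$$
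In other words,
$$R(\theta)\le R(\theta^*)\quad\Longrightarrow\quad\|\theta-\theta^*\|\le L\|P(\theta-\theta^*)\|. \tag{3}$$

Let $j^*$ be a cell containing $P\theta^*$. Then $R_{j^*}\le R(\theta^*)$. Each cell has diameter at most $2\rho/\lfloor N^2\rfloor\le\delta$, so (3) gives
$$\|\theta_{j^*}-\theta^*\|\le L\delta=\varepsilon/3.$$
In particular, $j^*$ starts in $J$.

Suppose that at some stage $j^*\in I$ is covered by $I\setminus\{j^*\}$, with coefficients $\lambda_j$. The vector $\bar\theta=\sum_j\lambda_j\theta_j$ satisfies $R(\bar\theta)\le R_{j^*}\le R(\theta^*)$ and $\|P(\bar\theta-\theta^*)\|\le2\delta$. By (3), $\|\bar\theta-\theta^*\|\le2L\delta$, and so $\|\bar\theta-\theta_{j^*}\|\le\varepsilon$. Then rule (a) applies, and it has priority over rule (b). Hence $j^*$ is never deleted from $J$.

At termination rule (c) does not apply, so $\operatorname{dist}(\theta^*,W_I)\le2\varepsilon+\varepsilon/3$. Together with $\|\theta^*\|\le1$, this gives $\operatorname{dist}(\theta^*,W_I)\le\nu$.

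**The subspace is small.** At termination no member of $I$ is covered by the others. All members have positive weight, since rule (c) never adds the zero vector. Their points $z_i$ lie within $\rho$ of $\hat z$, in a space of dimension at most $D$. Also $\|\hat z\|\le1+\rho$, so $\Gamma\le2T$. Since $6\sqrt{\rho/\delta}=N/D$ and $(1+N/D)^{D-1}\le eN^{D-1}$, Lemma 3.1 gives
$$m:=\dim W_I\le CD^2\ell N^{D-1}.$$

**Summing up.** In each round of Step 4, the shortlisted arm of $\theta_{j^*}$ has gap at most $2\|\theta_{j^*}-\theta^*\|\le\varepsilon$. Given the exploration data, the shortlists depend only on the contexts, and each has at most $T$ members. Lemma 3.2 therefore gives
$$\mathbb E[\mathrm{Regret}(T)]\le2T_0+2T\Big(\frac1T+\frac4{\kappa^2T_0}\Big)+C\big(1+\sqrt{mT}+\varepsilon T\big)\ell^{3/2}.$$
Recall that $T=N^{3D+5}$ and $T^{\gamma_D}=N^{2D+2}$. We have $T_0\le2T^{\gamma_D}$, and $T/T_0\le T^{\gamma_D}$ because $\gamma_D\ge1/2$. Finally,
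$$\sqrt{mT}\le CD\sqrt\ell\,N^{2D+2},\qquad\varepsilon T\le216\,LD^3\sqrt\ell\,N^{2D+2}.$$
Since $L\le\sqrt2\,\kappa^{-2}$, the theorem follows. $\square$

## B Proofs for the Lower Bound

### B.1 Technical Lemma

The next lemma isolates the trade-off between costly and cheap arms used by Hao et al. (2020). Its proof is a standard stopped change of measure.

**Lemma B.1.** *Let the noise be standard Gaussian. Let a fixed arm set consist of cheap arms $x_1,\dots,x_m$, with $m\ge8$, and some costly arms. Suppose that $\theta_0,\theta_1,\dots,\theta_m$ and $\mu,b,v>0$ satisfy the following conditions.*

1. *For all $g,h\ge1$, we have $\langle x_h,\theta_0\rangle=0$ and $\langle x_h,\theta_g\rangle=\mu\,\mathbb I(h=g)$.*
2. *Every costly arm $x$ has $\langle x,\theta_g\rangle\le-b$ for all $g\ge1$, and $\frac1m\sum_{g=1}^m\langle x,\theta_g-\theta_0\rangle^2\le v$.*
3. *$T\mu^2\le m/8$.*

*Then every algorithm has expected regret at least $\frac1{16}\min\{b/v,\,T\mu\}$ under some $\theta_g$ with $g\ge1$.*

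**Proof.** Let $B=\lfloor1/(8v)\rfloor$. Stop the interaction if the algorithm requests a $(B+1)$-th costly pull, before that reward is shown. Let $\mathbb P_g$ be the law of the stopped transcript under $\theta_g$. The chain rule for relative entropy gives
$$\frac1m\sum_{g=1}^m\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_g)\le\frac12\Big(Bv+\frac{T\mu^2}m\Big)\le\frac18 .$$

Let $F_g$ be the event that the interaction is not stopped and $x_g$ is pulled at least $T/2$ times. At most two of these events can occur together. By Pinsker's and Jensen's inequalities,
$$\frac1m\sum_{g=1}^m\mathbb P_g(F_g)\le\frac2m+\frac14\le\frac12 .$$

Take $g$ with $\mathbb P_g(F_g)\le1/2$. Under $\theta_g$, every arm other than $x_g$ has gap at least $\mu$, and every costly arm has gap at least $b$. Outside $F_g$, the regret of the full run is therefore at least $\min\{(B+1)b,\,T\mu/2\}$. Since $B+1\ge1/(8v)$, the claim follows. $\square$

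### B.2 Proof of Lemma 5.1

The choice of parameters gives $\rho\le0.1$ and $\mu/\eta\le0.001$. Every $g\in G$ has $\|g\|\le1$. For distinct $g,h\in G$ we have $1/(kn^2)\le\|g-h\|^2\le1$.

The inequality "$\le$" follows from the list of atoms. For "$\ge$", we may assume $a\ge0$ by symmetry. Put $w_g=(1,2g)\in\mathbb R^{k+1}$. A direct computation gives
$$\langle w_g,z_h\rangle=\tfrac12+\rho\|g\|^2-\rho\|g-h\|^2 .$$
Choose $\sigma\in\{\pm1\}^G$ with $\langle\sigma,y\rangle=\|y\|_1$, and define
$$\xi=(\lambda w_g,\ \sigma/\eta),\qquad\lambda=\frac{1-\mu\sigma_g/\eta}{\langle w_g,z_g\rangle}\in[1,3].$$
Then $\langle\xi,(z_g,\mu e_g)\rangle=1$. For $h\ne g$,
$$\langle\xi,(z_h,\mu e_h)\rangle=1-\lambda\rho\|g-h\|^2+\frac\mu\eta(\sigma_h-\sigma_g).$$
This quantity is positive, and it is at most $1-\rho/(kn^2)+2\mu/\eta=1$.

The remaining atoms satisfy $|\langle\xi,(0,\eta e_h)\rangle|=1$ and $|\langle\xi,(e_i/6,0)\rangle|\le2\lambda/6\le1$. Hence $\langle\xi,\cdot\rangle\le R_0(\cdot)$ everywhere. At $a(z_g,\mu e_g)+(0,y)$, the left side equals $a+\|y\|_1/\eta$. $\square$

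### B.3 Proof of Lemma 5.2

All arms are unit vectors. The visible part of $\theta_g$ is within $2\rho$ of $\theta_0$, so $\|\theta_g\|\le1/\sqrt2+2\rho+\mu<1$. This gives Assumption 1.

We next show that in both constructions, the hidden part $y_\Delta$ of every direction $\Delta$ in the relevant RE condition satisfies
$$\|y_\Delta\|\le22\eta\sqrt D\,\|\Delta\|. \tag{4}$$

**First construction.** Suppose $R_0(\theta_g+\Delta)\le R_0(\theta_g)=1$, with $\Delta=(z,y)$. By Lemma 5.1 and the triangle inequality,
$$1+\|y\|_1/\eta=R_0(\theta_g+(0,y))\le1+R_0(z,0)\le1+6\|z\|_1 .$$
Since $\|z\|_1\le\sqrt D\|\Delta\|$, this proves (4).

**Second construction.** Every $v\in\overline{\mathcal M}_g^\perp$ has the form $(0,\tau,y)$. Lemma 5.1 gives
$$R(a\theta_g+v)=|a|+\|y\|_1/\eta+|\tau|=R(a\theta_g)+R(v).$$
So $R$ is decomposable, and the hidden part of $v$ has length at most $\eta R(v)$.

Every $u\in\overline{\mathcal M}_g$ has the form $(z,\tau,\tau\mu e_g/z_g^{(1)})$. Since $z_g^{(1)}\ge0.4$, we have $\mu/z_g^{(1)}\le\eta$. So the hidden part of $u$ has length at most $\eta\|u\|$, and
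$$R(u)\le6\|z\|_1+|\tau|+|\tau-z^{(1)}|\le7\sqrt D\,\|u\|.$$
This proves the bound on $\phi$. If $\Delta=u+v\in\mathbb C$, then $\|y_\Delta\|\le\eta\|u\|+3\eta R(u)$. Since $\|u\|\le\|\Delta\|$, inequality (4) follows.

**The RE condition.** By (4) and the choice of $\eta$, we have $\|y_\Delta\|^2\le\frac\zeta2\|\Delta\|^2$. The average of $xx^T$ over the costly arms is $1/D$ times the projection onto the visible space. Therefore
$$\Delta^T\Sigma\Delta\ge\frac{(1-\zeta/2)^2}D\|\Delta\|^2\ge\frac{1-\zeta}D\|\Delta\|^2=\alpha\|\Delta\|^2.\qquad\square$$

### B.4 Proof of Theorem 3.2

For the first claim, take $p=1$, $\mathcal M=\overline{\mathcal M}=\mathbb R$, arms $\pm1$, standard Gaussian noise and $\theta^*=\pm1/(2\sqrt T)$. Here $\Sigma=1$. The two laws of the transcript have relative entropy $1/2$, so their total variation distance is at most $1/2$. In each round, averaged over the two signs, the wrong arm is played with probability at least $1/4$, at cost $1/\sqrt T$. This proves the first claim, which also covers the decomposable case $D=2$.

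In all other cases, use the construction of Section 5, with $k=D-1$ for arbitrary norms and $k=D-2$ for decomposable norms. The instances are admissible by Lemma 5.2. We check the conditions of Lemma B.1 with $m=n^k\ge8N^k$.

Condition 1 is immediate. A costly arm $x$ satisfies $\langle x,\theta_0\rangle\le-1/(2\sqrt D)$ and $|\langle x,\theta_g-\theta_0\rangle|\le2\rho\le1/(4\sqrt D)$. So condition 2 holds with $b=1/(4\sqrt D)$ and $v=4\rho^2$. Since $\mu\le N^{-(k+4)}$, we have $T\mu^2\le N^k\le m/8$, which is condition 3.

Using $n\le9N$, we obtain
$$\frac bv=4\sqrt D\,N^{2k+4},\qquad T\mu\ge\frac{\eta N^{2k+4}}{1296\,k\sqrt D}\ge c\sqrt\zeta\,D^{-2}N^{2k+4}.$$
Since $N^{2k+4}=T^{\gamma_{k+1}}$, both bounds follow. $\square$

## C Proofs for the Existing Problems

### C.1 Proof of Corollary 4.1

**Upper bound.** We may assume $\alpha\ge1/T$, since otherwise the trivial bound $2T$ suffices. Explore uniformly for $T_1=\lceil8\alpha^{-1}\log(T/\alpha)\rceil$ rounds, or until the horizon ends. This costs at most $2\min\{T,T_1\}\le2\sqrt{TT_1}$.

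Let $W$ be spanned by the coordinates whose empirical second moment is at least $\alpha/2$. These moments sum to at most one, so $\dim W\le2/\alpha$.

Each coordinate of $\overline{\mathcal M}$ has $\Sigma_{ii}\ge\alpha$, and by (1) there are at most $1/\alpha$ of them. By the multiplicative Chernoff bound, each is missed with probability at most $e^{-\alpha T_1/8}\le\alpha/T$. So $\theta^*\in W$ with probability at least $1-1/T$. Now apply Lemma 3.2 to all $K$ arms, with $\nu=T^{-1/2}$.

**Lower bound.** Let $m=\lfloor1/\alpha\rfloor$ and take the arms $e_1,\dots,e_m$. Then $\Sigma=\mathrm{Id}/m\succeq\alpha\,\mathrm{Id}$. Let $\theta_0=0$ and $\theta_g=\mu e_g$, where $\mu=\min\{1,\sqrt{m/(8T)}\}$. There are no costly arms, so Lemma B.1 gives regret at least $T\mu/16$. $\square$

### C.2 Proof of Corollary 4.2

**Upper bound.** By (1), $d_1d_2\le(r\alpha)^{-2}$. Apply Lemma 3.2 with $W$ equal to the whole space and $\nu=T^{-1/2}$.

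**The instances.** Write $E_{ij}=e_ie_j^T$. Set $\eta=1/100$ and $\rho=\frac14\min\{1,(d/T)^{1/3},d/\sqrt T\}$. For $3\le i,j\le d$, let
$$\Theta_{ij}=\tfrac12E_{11}+\rho(e_2+\eta e_i)(e_2+\eta e_j)^T,\qquad\Theta_0=\tfrac12E_{11}+\rho E_{22}.$$
The cheap arms are the $m=(d-2)^2$ matrices $E_{ij}$ with $i,j\ge3$.

Call the entries of the first two rows and the first two columns visible. The costly arms are $(-E_{11}\pm E_{kl})/\sqrt2$, for visible positions $(k,l)\ne(1,1)$. Repeat them equally often until they form at least half of all arms. Then $K=\mathcal O(d^2)$, Assumption 1 holds, and $\Sigma$ dominates $1/(16d)$ times the projection onto the visible entries.

**The RE condition.** Let $\Pi_i$ project onto the orthogonal complement of $\operatorname{span}\{e_1,e_2+\eta e_i\}$, and let $\Pi_0$ project onto that of $\operatorname{span}\{e_1,e_2\}$. The operator norm of $\Pi_i-\Pi_0$ is at most $\eta$.

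At $\Theta_{ij}$ we have $\Delta_{\overline{\mathcal M}}=\Delta-\Pi_i\Delta\Pi_j$, which has rank at most 4. So every $\Delta\in\mathbb C$ satisfies $\|\Delta_{\overline{\mathcal M}^\perp}\|\le6\|\Delta_{\overline{\mathcal M}}\|$, and hence $\|\Delta_{\overline{\mathcal M}}\|\ge\|\Delta\|/7$. The visible part of $\Delta$ therefore satisfies
$$\|\Delta-\Pi_0\Delta\Pi_0\|\ge(1/7-2\eta)\|\Delta\|\ge\|\Delta\|/10 .$$
So Assumption 2 holds with $\alpha=1/(1600d)$.

**Lower bound.** Condition 1 of Lemma B.1 holds with $\mu=\rho\eta^2$. Every costly arm has mean at most $(-\frac12+\rho)/\sqrt2\le-1/6$. The visible part of $\Theta_{ij}-\Theta_0$ is $\rho\eta(E_{i2}+E_{2j})$, so condition 2 holds with $b=1/6$ and $v=\rho^2/d$. Condition 3 holds because $T\mu^2\le\eta^4d^2/16\le m/8$.

Since $\rho^3\le d/(64T)$, we have $b/v\ge T\rho$. The regret is thus at least $\eta^2T\rho/16$, which is the stated bound. $\square$
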